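# Logarithmic Approximation Thresholds for the Conservative Maximum Profit Homomorphism Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a constraint language that contains all unary relations. Takhanov described the complexity of the minimum $R$-cost homomorphism problem over $\Gamma$ when the undirected preference graph of $R$ is complete. His criterion consists of local conditions on two-element sets and the bipartiteness of an auxiliary graph. We ask what the local conditions guarantee without bipartiteness. We study the maximization form $MaxHom(\Gamma)$, in which variable/value pairs carry nonnegative profits.

On at most three elements, the local conditions for unrestricted costs guarantee a 3-approximation. On four elements they guarantee no constant ratio unless P = NP. Moreover, for every $k\ge1$ we construct a language $\Gamma_k$ on $3k+1$ elements that satisfies the local conditions and has the following properties. On instances with $n$ variables, $MaxHom(\Gamma_k)$ has an $O(\log^k n)$-approximation. For every $\varepsilon>0$, it has no $(\log n)^{k-\varepsilon}$-approximation unless NP has quasi-polynomial-time algorithms. Under this assumption, conservative languages have infinitely many levels of approximability, whereas Boolean Max Ones has five.

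## 1 Introduction

In a constraint satisfaction problem, values must be assigned to variables so that prescribed tuples lie in prescribed relations. A natural way to make this an optimization problem is to attach a number to each variable/value pair. Reading these numbers as costs gives the minimum cost homomorphism problem, $MinHom$. Reading them as profits gives the following problem, which contains Max Ones and the maximum solution problem $MaxSol$.

**Definition 1.** Let $\Gamma$ be a finite set of relations over a finite set $A$. The problem $MaxHom(\Gamma)$ is as follows.

**Instance:** A set $V$ of $n$ variables, constraints $(s,\rho)$ where $\rho\in\Gamma$ and $s$ is a tuple of variables, and profits $w_{va}\in\mathbb N$ for $v\in V$, $a\in A$.

**Solution:** A map $f:V\to A$ with $f(s)\in\rho$ for every constraint $(s,\rho)$.

**Measure:** $\sum_{v\in V}w_{vf(v)}$, to be maximized.

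A *$\gamma(n)$-approximation* is a polynomial-time algorithm that correctly reports infeasibility or finds a solution of measure at least $\mathrm{OPT}/\gamma(n)$. A language is *conservative* if it contains all unary relations. Logarithms are binary, and $\mathrm{QP}=\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.

For exact optimization, costs and profits are interchangeable, and the complexity is known. Takhanov classified $MinHom$ [18]. In [19] he classified its extension $MinHom_R$, in which costs are generated by a fixed set $R$ of functions, for conservative languages and complete undirected preference graphs. Uppman [21] removed the completeness assumption, and Thapper and Živný [20] treated injective costs over arbitrary languages.

Less is known about approximation. Khanna, Sudan, Trevisan and Williamson [12] proved that Boolean Max Ones has five levels. It is polynomial-time solvable, APX-complete or poly-APX-complete, or it is NP-hard to find a solution of positive measure, or it is NP-hard to find any solution. Jonsson, Kuivinen and Nordh [11] found no further levels for $MaxSol$ over homogeneous languages or over maximal languages on at most four elements. Recent work on the minimization form concerns constant ratios [3, 10, 15]. Some Boolean minimization problems have $O(\sqrt{\log n})$-approximations [1], but we know of no matching hardness for them.

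We show that every power of $\log n$ is the approximation threshold of some $MaxHom(\Gamma)$, up to an arbitrarily small loss in the exponent and assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$. We are not aware of an earlier fixed finite language with a proved threshold of this kind. The result concerns ratios of profits, and we claim nothing about ratios of costs.

The examples lie close to the tractable case of [19]. They satisfy its necessary local conditions and fail only its bipartiteness test. The first example is exactly solvable when a single arc is deleted from the complete preference graph. Restoring that arc raises the threshold to $\log n$. Thus the theorem of [19] cannot be extended to a constant-factor guarantee under the local conditions alone, nor to a guarantee by any fixed power of $\log n$.

Section 2 recalls the criterion of [19] and treats three-element domains. Section 3 defines the languages and states the main theorem. The algorithm is developed in Section 4 and the hard instances in Section 5. Section 6 combines them, and Section 7 lists open questions.

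## 2 Preference graphs and tractable conservative languages

Let $R$ be a finite set of functions $A\to\mathbb N$. In $MinHom_R(\Gamma)$ one minimizes $\sum_{v}\sum_{r\in R}w_{vr}\,r(f(v))$ over all solutions $f$, where $w_{vr}\in\mathbb N$. Write $e_a$ for the characteristic function of $\{a\}$. Unrestricted costs correspond to $R^*=\{e_a\mid a\in A\}$.

Let $\Gamma$ be conservative and let $F=Pol(\Gamma)$ be the set of operations preserving its relations. Every operation in $F$ returns one of its arguments. A binary operation $f$ *realizes* an arc $(a,b)$, where $a\neq b$, if $f(a,b)=f(b,a)=b$.

**Definition 2** ([19]). The *preference graph* of $R$ has vertex set $A$ and arc set
$$E(R)=\{(a,b)\mid r(a)>r(b)\text{ for some }r\in R\}.$$
Its underlying undirected graph is $UG(R)$.

The *necessary local conditions for $R$* require that each two-element set $\{a,b\}$ has one of the following properties:

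- every arc of $E(R)$ between $a$ and $b$ is realized by a member of $F$;
- some $m\in F$ satisfies $m(x,x,y)=m(y,x,x)=m(y,x,y)=y$ on $\{a,b\}$.

The vertices of the graph $T_F^R$ are the arcs $(a,b)\in E(R)$ such that both $(a,b)$ and $(b,a)$ are realized in $F$. Two vertices are adjacent if no single member of $F$ realizes both.

The local conditions for $R^*$ imply those for every $R$.

**Theorem 3** (Takhanov [19]). *Suppose that $\Gamma$ is conservative, $UG(R)$ is complete and the necessary local conditions for $R$ hold. Then $MinHom_R(\Gamma)$ is polynomial-time solvable if $T_F^R$ is bipartite, and NP-hard otherwise.*

On small domains, losing bipartiteness costs only a constant factor.

**Proposition 4.** *If $|A|\le3$ and a conservative language $\Gamma$ satisfies the necessary local conditions for $R^*$, then $MaxHom(\Gamma)$ has a 3-approximation.*

*Proof.* If $|A|\le2$, then $T_F^{R^*}$ has at most two vertices and Theorem 3 applies. Let $A=\{a,b,c\}$, $R=\{1-e_a,e_b\}$ and $R'=\{1-e_a,e_c\}$. Each of the two preference graphs has three arcs. Both contain $(b,a)$ and $(c,a)$, and the third arc is $(b,c)$ for $R$ and $(c,b)$ for $R'$.

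Suppose that both $T_F^R$ and $T_F^{R'}$ are triangles. Choose $f,g\in F$ realizing $(b,a)$ and $(b,c)$, respectively. The operation $g(f(x,y),f(y,x))$ realizes $(b,a)$. It is commutative on $\{b,c\}$, so it also realizes $(b,c)$ or $(c,b)$. This is a contradiction.

Hence one of the two graphs is bipartite, and by Theorem 3 we can exactly maximize the profit earned on the value $a$. Do this for each of the three values and return the best solution. ∎

## 3 A four-element language and the main theorem

Let $A_1=\{0,*,1,2\}$. The language $\Gamma_1$ consists of all unary relations together with
$$\rho_1=\{(p,q)\mid p=0\text{ or }q=2\}\cup\{(*,1),(1,1)\},$$
$$\rho_2=\{(p,q)\mid p\in\{0,1\}\text{ or }q=2\}.$$
Neither relation contains $(*,*)$. Let $\phi,\psi,\chi$ be the binary maximum operations of the following linear orders:
$$\phi:\ 0<*<1<2,\qquad \psi:\ 2<*<1<0,\qquad \chi:\ 1<*<0<2.$$

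**Lemma 5.** *The operations $\phi,\psi,\chi$ preserve $\Gamma_1$.*

*Proof.* Unary relations are clearly preserved. Take two tuples $(p,q)$ of one of the binary relations.

For $\phi$ and $\chi$ the element 2 is greatest, so we may assume that neither tuple has $q=2$. In $\rho_2$, both tuples then have $p\in\{0,1\}$, and so does the result. In $\rho_1$, neither tuple has $p=2$, and we argue as follows.

- Under $\phi$, either both tuples have $p=0$, or one has $q=1$. In the latter case the result has $q=1$ and $p\ne2$.
- Under $\chi$, either one tuple has $p=0$ and so does the result, or both tuples lie in $\{*,1\}\times\{1\}$.

Now consider $\psi$. In $\rho_2$, either one tuple has $p\in\{0,1\}$ and so does the result, or both have $q=2$. In $\rho_1$, we are done if one tuple has $p=0$ or both have $q=2$. Otherwise both have $p\neq0$ and $q\in\{1,2\}$, and one lies in $\{*,1\}\times\{1\}$. The result then lies in this set too. ∎

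Every arc except $(1,*)$ is realized by $\phi$ or $\psi$, and $(1,*)$ is realized by $\chi$. So $\Gamma_1$ satisfies the necessary local conditions for every $R$.

**Lemma 6.** *Instances of $MaxHom(\Gamma_1)$ with $w_{v*}\le w_{v1}$ for all $v$ can be solved exactly in polynomial time.*

*Proof.* Let $R$ consist of all functions $r:A_1\to\{0,1\}$ with $r(1)\le r(*)$. Then $E(R)$ contains every arc except $(1,*)$. The arcs realized by $\phi$ form an independent set of $T_F^R$, as do those realized by $\psi$, and these two sets cover the graph. Thus Theorem 3 applies. The cost function $a\mapsto\max_b w_{vb}-w_{va}$ is a nonnegative integer combination of the characteristic functions of its upper level sets, and these belong to $R$. ∎

In particular, we can test feasibility and find solutions over $\Gamma_1$, with any variables fixed to given values. When the arc $(1,*)$ is restored, the vertices $(0,*),(1,*),(2,*)$ form a triangle of $T_F^{R^*}$, because an operation realizing two of them would put $(*,*)$ into $\rho_1$ or $\rho_2$.

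The larger languages are obtained by substituting a language for the element $*$.

**Definition 7.** For $k\ge2$, let $A_k=A_{k-1}\cup\{0_k,1_k,2_k\}$, where the three added elements are new. Define $\pi:A_k\to A_1$ by $\pi(b_k)=b$ for $b\in\{0,1,2\}$ and $\pi(a)=*$ for $a\in A_{k-1}$. The language $\Gamma_k$ consists of

- all unary relations;
- the relations $\hat\rho_i=\{(p,q)\mid(\pi(p),\pi(q))\in\rho_i\}$ for $i=1,2$;
- the relations $\sigma^+=\sigma\cup\{(0_k,0_k),(1_k,1_k),(2_k,2_k)\}$ for all binary $\sigma\in\Gamma_{k-1}$.

Thus $\Gamma_k$ has $2k$ binary relations on $3k+1$ elements.

**Theorem 8.** *Fix $k\ge1$.*

1. *The conservative language $\Gamma_k$ satisfies the necessary local conditions for every $R$.*
2. *$MaxHom(\Gamma_k)$ has a deterministic $O(\log^k n)$-approximation.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, it has no $(\log n)^{k-\varepsilon}$-approximation for any $\varepsilon>0$.*
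4. *Unless $\mathrm P=\mathrm{NP}$, it has no constant-factor approximation.*

*Parts 3 and 4 hold even when there are no unary constraints and the measure is the number of variables equal to $*$.*

## 4 Common antichains of two partial orders

**Definition 9.** An *absorbing pair* on a finite set is a pair $(P,Q)$ of strict partial orders such that
$$uPv\ \text{ and }\ vQz\quad\Longrightarrow\quad uPz.$$
A *common antichain* is a set that is an antichain of both orders.

This condition resembles the one in Gavril's mixed graphs [9], but it constrains only $P$-predecessors. Without such a condition, the chromatic number of a union of two comparability graphs can exceed its clique number by a polynomial factor [13].

We first show that absorbing pairs describe the sets of variables that can simultaneously equal $*$.

**Lemma 10.** *Given a feasible instance over $\Gamma_1$, let $V^*$ be the set of variables that equal $*$ in some solution. One can compute in polynomial time an absorbing pair on $V^*$ such that $S\subseteq V^*$ is a common antichain if and only if some solution equals $*$ throughout $S$.*

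*Proof.* Let $L(v)$ be the intersection of the unary constraints on $v$, and let $E_i$ be the set of scopes of $\rho_i$-constraints. A map $f$ that respects the lists $L(v)$ is a solution exactly when the following rules hold:

- if $(v,z)\in E_1$ and $f(v)\ne0$, then $f(z)\in\{1,2\}$;
- if $(v,z)\in E_1$ and $f(v)=2$, then $f(z)=2$;
- if $(v,z)\in E_2$ and $f(v)\in\{*,2\}$, then $f(z)=2$.

For $u\in V^*$, let $K_1(u)$ be the set of variables reachable from $u$ by a nonempty directed $E_1$-walk. Let $K_2(u)$ be the set of variables that equal 2 in every solution with $f(u)=*$. These sets and $V^*$ are computable by Lemma 6. On $V^*$, put $uQv$ if $v\in K_1(u)$, and $uPv$ if $v\in K_2(u)$.

If $uQv$ or $uPv$, then no solution has $f(u)=f(v)=*$. Hence both relations are irreflexive, and the "if" direction holds. Clearly $Q$ is transitive. The set $K_2(u)$ is closed under $E_1$- and $E_2$-successors, which gives the implication in Definition 9.

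To see that $P$ is transitive, suppose $uPv$ and $vPz$. Let $f$ be any solution with $f(u)=*$, and choose a solution $g$ with $g(v)=*$. Then $f(v)=g(z)=2$. The solution $\psi(f,g)$ equals $*$ at $v$ and $f(z)$ at $z$. Since $vPz$, we get $f(z)=2$. Thus $uPz$.

Now let $S$ be a nonempty common antichain. Let $T$ be the set of variables that lie in $\{1,2\}$ in every solution, and put
$$U_2=\bigcup_{u\in S}K_2(u),\qquad U_1=U_2\cup T\cup\bigcup_{u\in S}K_1(u).$$
Then $S\cap U_1=\emptyset$. Define $f$ to be $*$ on $S$, 2 on $U_2$, and 1 on $U_1\setminus U_2$. Give each remaining variable $v$ the first of $0,1,*$ that belongs to $L(v)$. Such a value exists because $v\notin T$.

The lists are clearly respected outside $U_1\setminus U_2$. If $v\in U_1\setminus U_2$, choose $u\in S$ with $v\in T\cup K_1(u)$. Since $v\notin K_2(u)$, some solution equals $*$ at $u$ and differs from 2 at $v$. It must equal 1 at $v$, so $1\in L(v)$.

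The set $U_1$ is closed under $E_1$-successors, and $U_2$ is closed under both kinds of successors. The $E_i$-successors of $S$ lie in $U_i$. So the three rules hold for $v\in S\cup U_1$. Consider a remaining variable $v$. If $f(v)\ne0$, then $0\notin L(v)$, so its $E_1$-successors lie in $T$. If $f(v)=*$, then $L(v)\subseteq\{*,2\}$, so its $E_2$-successors equal 2 in all solutions and lie in $U_2$. Hence $f$ is a solution. ∎

**Theorem 11.** *There is a deterministic $O(\log n)$-approximation for the maximum weight common antichain of an absorbing pair on $n$ points with nonnegative weights.*

We round a linear program by colouring. This passage from colourings to independent sets is standard; see, for example, [2]. The difficulty is that two quantities range over logarithmically many scales: a height supplied by the program, and the number of successors of a point. Handling them separately would lose a factor $\log^2n$. We combine them into a single rank.

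*Proof.* Let $w_v$ be the weights. For a vector $p$, write $p(B)=\sum_{v\in B}p_v$.

*The linear program.* Maximize $\sum_v w_vp_v$ over $p_v,h_v\in[0,1]$, subject to

1. $h_u\le h_v$ whenever $uQv$;
2. $p(B)\le1$ for every $Q$-chain $B$;
3. $h_u+p(B)\le h_z$ whenever $B$ is a $Q$-chain with least element $u$ and $vPz$ for all $v\in B$.

Violated constraints can be found by computing heaviest paths in acyclic digraphs, with one computation for each pair $(u,z)$ in (3). So the program is solvable in polynomial time by the ellipsoid method.

Given a common antichain $S$, let $p$ be its characteristic vector, and let $h$ be the characteristic vector of $U=\{z\mid sPz\text{ for some }s\in S\}$. The set $U$ is disjoint from $S$ and upward closed in both orders. Constraints (1) and (2) are immediate. In (3), if $u\in U$, then $B\cup\{z\}\subseteq U$ and $p(B)=0$. If $u\notin U$, then $p(B)\le1$, and $p(B)=1$ implies $z\in U$. Hence the optimum $\Lambda$ of the program satisfies $\Lambda\ge\mathrm{OPT}\ge\max_v w_v$.

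Take an optimal solution and put $m_v=\lfloor2np_v\rfloor$. Then $\sum_v w_vm_v\ge n\Lambda$. Delete the points with $m_v=0$ and multiply $h$ by $8n$. Now $0\le h_v\le8n$, every $Q$-chain has $m(B)\le2n$, and (3) gives
$$h_u+4m(B)\le h_z.\tag{4}$$

We will give each point $v$ a set of $m_v$ colours, so that points related by $P$ or $Q$ receive disjoint sets, using $O(n\log n)$ colours in total. The heaviest colour class is then a common antichain of weight $\Omega(\Lambda/\log n)$.

*Types and ranks.* Let $\preceq$ be the reflexive transitive closure of $P\cup Q$ on the remaining points. The function $h$ is nondecreasing along $\preceq$. Also, $uPv$ and $v\preceq z$ imply $uPz$. For an integer $i\ge0$, define
$$q_i(v)=\lfloor h_v/3^i\rfloor,\qquad H_i(v)=3^i\bigl(q_i(v)+4\bigr),$$
so that
$$h_v+3\cdot3^i<H_i(v)\le h_v+4\cdot3^i.\tag{5}$$
Further define
$$C_i(v)=\{z\mid v\preceq z,\ h_z<H_i(v)\},\qquad D_i(v)=\{z\in C_i(v)\mid vPz\},$$
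and $c_i(v)=\lfloor\log|C_i(v)|\rfloor$. Note that $v\in C_i(v)$.

Call $v$ *$i$-light* if $|D_i(v)|\le|C_i(v)|/2$. By (4) and (5), $D_0(v)$ is empty, so every point is 0-light. Let $\ell$ be the least integer with $3^\ell\ge2n$. The *scale* of $v$ is the largest $i\le\ell$ for which $v$ is $i$-light. For a point $v$ of scale $i$, put
$$\mathrm{type}(v)=\bigl(i,\ q_i(v),\ c_i(v),\ c_{i+1}(v)\bigr),\qquad \mathrm{rank}(v)=i+c_i(v)+c_{i+1}(v).$$
Points of the same type have the same $H_i$. They also have the same $H_{i+1}$, because $q_{i+1}=\lfloor q_i/3\rfloor$.

*Claim A. The points of one type, of scale $i$, form a $P$-antichain. Every $Q$-chain $B$ among them satisfies $m(B)\le12\cdot3^i$.*

If $uPv$ for two such points, then $C_i(v)\subseteq D_i(u)$. Since $u$ is $i$-light, this gives $c_i(v)<c_i(u)$, a contradiction.

If $i=\ell$, then $m(B)\le2n\le3^i$. Otherwise no point of $B$ is $(i+1)$-light. Let $u$ be the least element of $B$ and put $C=C_{i+1}(u)$. For $v\in B$ we have $D_{i+1}(v)\subseteq C$ and
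$$|D_{i+1}(v)|>|C_{i+1}(v)|/2>|C|/4,$$
where the last inequality uses $c_{i+1}(v)=c_{i+1}(u)$. By double counting, some $z\in C$ has $m(B_z)>m(B)/4$, where $B_z=\{v\in B\mid vPz\}$. The least element of the chain $B_z$ has height at least $h_u$. Applying (4) to $B_z$, and then (5), gives
$$m(B)<4m(B_z)\le h_z-h_u<4\cdot3^{i+1}.$$
This proves Claim A.

*The colouring.* The *palette* of a point $v$ of scale $i$ consists of the pairs $(\mathrm{rank}(v),\theta)$ in which $\theta$ is an integer multiple of $1/12$ and
$$3^i\bigl(q_i(v)+2\bigr)\le\theta<3^i\bigl(q_i(v)+3\bigr).$$
The palette depends only on the type and has $12\cdot3^i$ elements. Each of them satisfies
$$3^i<\theta-h_v<3^{i+1},\qquad 3^i<H_i(v)-\theta\le2\cdot3^i.\tag{6}$$

Let $y_v$ be the largest value of $m(B)$ over $Q$-chains $B$ that end at $v$ and consist of points of its type. Give $v$ the colours in positions $y_v-m_v+1,\dots,y_v$ of its palette. By Claim A these positions exist, and related points of the same type receive disjoint sets. The next claim handles different types.

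*Claim B. If $u\preceq v$ and their palettes intersect, then $u$ and $v$ have the same type.*

The two points have equal ranks and share a value $\theta$. Let $i$ and $j$ be the scales of $u$ and $v$. By (6),
$$3^j<\theta-h_v\le\theta-h_u<3^{i+1},$$
so $j\le i$.

If $j=i$, then $q_i(u)=q_i(v)$. Hence $C_i(v)\subseteq C_i(u)$ and $C_{i+1}(v)\subseteq C_{i+1}(u)$. Equality of the ranks now forces equality of the types.

If $j<i$, then (5) and (6) give
$$H_j(v)\le\theta+2\cdot3^j<\theta+3^i<H_i(u),$$
$$H_{j+1}(v)\le h_v+4\cdot3^i<\theta+4\cdot3^i<h_u+7\cdot3^i<H_{i+1}(u).$$
Thus $C_j(v)\subseteq C_i(u)$ and $C_{j+1}(v)\subseteq C_{i+1}(u)$. It follows that $\mathrm{rank}(v)<\mathrm{rank}(u)$, a contradiction. This proves Claim B.

Since $3^\ell<6n$, every $\theta$ lies in $[0,26n)$. There are at most $\ell+2\log n+1$ ranks. So the colouring uses $O(n\log n)$ colours, and it is computed in polynomial time. ∎

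## 5 Structure of hard instances

We place copies of one Boolean problem at all levels of a tree. A good Boolean assignment lets a solution earn profit on every level. If there is no good assignment, profit on one level must be paid for by giving up subtrees below it.

Several ingredients have precedents. Encoding accepting configurations of a verifier as graph vertices goes back to [6]. Recursion over scales gives logarithmic gaps for circle graphs [14], and constructions with many scales underlie the hardness of Unique Coverage [4]. Here the recursion has to be carried out with the two fixed relations $\rho_1,\rho_2$.

A *term* is a nonempty consistent conjunction of Boolean literals. A set of variables of an instance $J$ is *independent* if it contains the scope of no constraint. Let $\alpha(J)$ be the largest size of an independent set.

**Lemma 12.** *Let $\Phi$ be a nonempty list of at most $M$ terms, each with at most $t$ literals, and let $D\ge1$ be an integer. In time polynomial in $(2tM)^D$ and the size of $\Phi$, one can construct a positive integer $W$ and an instance $J$ over $\{\rho_1,\rho_2\}$, with at most $(2tM)^D$ variables, such that:*

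1. *if some assignment satisfies at least $cM$ terms, then $J$ has a solution with at least $cDW$ variables equal to $*$;*
2. *if every assignment satisfies at most $M/D$ terms, then $\alpha(J)\le(t+1)W$.*

*Proof.* Let $Z\le tM$ be the total number of occurrences of literals in $\Phi$. For each Boolean variable $x$ that occurs, let $\mu_x$ be its number of occurrences divided by $Z$. Thus $\sum_x\mu_x=1$.

We first build weighted instances $G_0,\dots,G_D$, whose variables we call vertices. The instance $G_0$ is empty. The instance $G_{d+1}$ consists of

- a vertex of weight $1/M$ for each term;
- two copies $G^x$ and $G^{\neg x}$ of $G_d$ for each Boolean variable $x$, with weights multiplied by $\mu_x$;
- a constraint $\rho_2(u,v)$ for all $u\in G^x$ and $v\in G^{\neg x}$;
- a constraint $\rho_1(\tau,v)$ for each term $\tau$, each literal $\lambda$ of $\tau$, and each $v\in G^{\neg\lambda}$.

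Suppose that an assignment satisfies at least $cM$ terms. We construct solutions $f_d$ of $G_d$ by induction. In $G_{d+1}$, give the satisfied terms the value $*$ and the other terms the value 0. If $x$ is true, use $f_d$ on $G^x$ and the constant 2 on $G^{\neg x}$. If $x$ is false, use the constant 1 on $G^x$ and $f_d$ on $G^{\neg x}$.

Both relations contain $(1,1)$ and $(2,2)$, so the constraints inside the copies hold. Each new $\rho_2$-constraint has first value 1 or second value 2. Each new $\rho_1$-constraint has first value 0, or has the values $(*,1)$ or $(*,2)$. So $f_{d+1}$ is a solution. Since $\sum_x\mu_x=1$, the weight of the vertices equal to $*$ grows by at least $c$ at each step. In $G_D$ it is at least $cD$.

Suppose instead that every assignment satisfies at most $M/D$ terms. Let $\alpha_d$ be the largest weight of an independent set of $G_d$, and let $S$ be independent in $G_{d+1}$. For each $x$, the set $S$ meets at most one of $G^x$ and $G^{\neg x}$. Call $x$ *undecided* if $S$ meets neither, and let $\delta$ be the sum of $\mu_x$ over the undecided variables. The part of $S$ inside the copies has weight at most $(1-\delta)\alpha_d$.

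Make the literal $\lambda$ true whenever $S$ meets $G^\lambda$, and set the undecided variables arbitrarily. By independence, this assignment satisfies every term in $S$ that has no undecided variable. Such terms therefore have total weight at most $1/D$. The terms that have an undecided variable have total weight at most $\delta Z/M\le t\delta$. Hence the weight of $S$ is at most $1/D+t\delta+(1-\delta)\alpha_d$, and so
$$\alpha_{d+1}\le\frac1D+\max\{t,\alpha_d\}.$$
Since $\alpha_0=0$, we obtain $\alpha_D\le t+1$.

It remains to remove the weights. Put $W=MZ^{D-1}$. Every weight in $G_D$ is a positive integer multiple of $1/W$, and by induction the total weight is less than $2^D$. To obtain $J$, replace each vertex of weight $w$ by $wW$ copies, and impose each constraint between all copies of its two vertices. Solutions of $G_D$ lift to $J$, and $\alpha(J)=W\alpha_D$. The number of variables is at most $2^DW\le(2tM)^D$. ∎

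To apply the lemma we need $c$ to be a small power of $1/D$. The following theorem provides this.

**Theorem 13** (Samorodnitsky and Trevisan [17]). *For every fixed integer $q\ge2$, SAT has a polynomial-time nonadaptive PCP verifier with the following properties. On inputs of length $N$ it uses $O(\log N)$ random bits and makes $q^2+2q$ queries to a binary proof. For each random string it accepts at most $2^{2q}$ answer patterns. Each satisfiable input has a proof accepted with probability at least $1/2$. For an unsatisfiable input, every proof is accepted with probability at most $2^{1-q^2}$.*

## 6 Proof of Theorem 8

**The local conditions.** We show by induction that every arc on $A_k$ is realized by a polymorphism that is the maximum of a linear order. For $k=1$ this was shown in Section 3.

For $k\ge2$, take a linear order on $A_{k-1}$ whose maximum preserves $\Gamma_{k-1}$. Substitute it for $*$ in any of the three orders on $A_1$, writing $b_k$ for $b\in\{0,1,2\}$. The map $\pi$ is monotone, so the new maximum operation preserves $\hat\rho_1$ and $\hat\rho_2$. It also preserves each $\sigma^+$. Indeed, two tuples of $\sigma$ yield a tuple of $\sigma$. If one of the two tuples is $(b_k,b_k)$, then the result equals one of the two tuples, because $A_{k-1}$ is an interval of the order.

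These orders arrange every pair of elements in both ways. This proves part 1.

**The algorithm.** First let $k=1$. By Lemma 6, we can exactly maximize the profit earned on the values $0,1,2$. By Lemma 10 and Theorem 11, we can approximate within $O(\log n)$ the largest profit earned on the value $*$. The optimum is at most the sum of these two maxima. So the better of the two solutions has ratio $\gamma(n)=O(\log n)$, where we take $\gamma\ge1$ to be nondecreasing.

Now let $k\ge2$, and assume that ratio $\gamma(n)^{k-1}$ is available for $\Gamma_{k-1}$. Split the variables into the connected components of the graph formed by the constraints of the form $\sigma^+$. On a component $X$, these constraints and the unary constraints can be satisfied in exactly two ways:

- by a constant $b_k$ that all unary constraints on $X$ allow;
- by a solution of the instance $I_X$ over $\Gamma_{k-1}$ obtained by restricting these constraints to $A_{k-1}$.

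Compute an approximate solution of every feasible $I_X$.

Form an instance over $\Gamma_1$ whose variables are the components. The value $b\in\{0,1,2\}$ is allowed at $X$ when the constant $b_k$ is allowed there, and its profit is $\sum_{v\in X}w_{vb_k}$. The value $*$ is allowed when $I_X$ is feasible, and its profit is the measure of the computed solution. Each $\hat\rho_i$-constraint becomes a $\rho_i$-constraint on the components of its variables, which may coincide.

The new instance is feasible exactly when the original one is, and its optimum is at least $\mathrm{OPT}/\gamma(n)^{k-1}$. Each of its solutions expands to a solution of the original instance with the same measure. Applying the algorithm for $\Gamma_1$ gives ratio $\gamma(n)^k$. This proves part 2.

**The lower bounds.** Fix $q\ge4$, and take a SAT instance of length $N$. Run the verifier of Theorem 13 independently $m$ times, and let $\Omega$ be the set of random strings of the repeated verifier. Put
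$$t=m(q^2+2q),\qquad M=2^{2qm}|\Omega|=N^{O(m)},\qquad D=2^{mq^2},\qquad c=2^{-m(2q+1)}.$$
Let $\Phi$ contain one term, in the bits of the proof, for each random string and each consistent accepting answer pattern. If $\Phi$ is empty, the input is unsatisfiable and we stop.

A proof accepted with probability $\beta$ satisfies exactly $\beta|\Omega|$ terms. So some assignment satisfies at least $cM$ terms if the input is satisfiable, and none satisfies more than $M/D$ terms otherwise. Let $J_1$ and $W$ be given by Lemma 12, and let $X$ be the set of variables of $J_1$.

We multiply the gap by taking lexicographic products, as is classical for independent sets [8]. For $k\ge2$, define $J_k$ on $X\times X^{k-1}$ as follows.

- On each fibre $\{u\}\times X^{k-1}$, place a copy of $J_{k-1}$ with every relation $\sigma$ replaced by $\sigma^+$.
- For each constraint $\rho_i(u,v)$ of $J_1$, impose $\hat\rho_i((u,x),(v,y))$ for all $x,y\in X^{k-1}$.

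Let $f$ and $f'$ be solutions of $J_1$ and $J_{k-1}$. Use $f'$ on the fibres with $f(u)=*$, and the constant $b_k$ on the fibres with $f(u)=b\ne *$. This is a solution of $J_k$. By induction, a satisfiable input therefore yields a solution with at least $(cDW)^k$ variables equal to $*$.

No binary relation of $\Gamma_k$ contains $(*,*)$, so in every solution the variables equal to $*$ form an independent set. An independent set of $J_k$ meets at most $\alpha(J_1)$ fibres, each in at most $\alpha(J_{k-1})$ variables. Hence, for an unsatisfiable input, every solution has at most $((t+1)W)^k$ variables equal to $*$.

Give profit 1 to the value $*$ and profit 0 to all other values. Any approximation ratio below $g^k$ then decides satisfiability, where
$$g=\frac{cD}{t+1}=\frac{D^{1-(2q+1)/q^2}}{t+1}.$$
Since $t=O(\log D)$, we have $g\ge D^{1-3/q}$ for all sufficiently large $m$. The instance has $n\le(2tM)^{kD}$ variables and is constructed in time polynomial in $N$ and this bound.

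For part 4, take $q=4$ and let $m$ be a large constant. The reduction runs in polynomial time, and $g$ exceeds any prescribed constant.

For part 3, we may assume $\varepsilon<1$. Fix $q>5k/\varepsilon$, and take the least $m$ with $D\ge(\log N)^q$. Then $D=O((\log N)^q)$, so the reduction runs in quasi-polynomial time. For large $N$,
$$\log n=O(Dm\log N)\le D^{1+2/q}.$$
Consequently
$$(\log n)^{k-\varepsilon}\le D^{k+2k/q-\varepsilon}<D^{k-3k/q}\le g^k.$$
A $(\log n)^{k-\varepsilon}$-approximation would therefore put SAT in QP. ∎

## 7 Directions for further work

1. Do the necessary local conditions for $R^*$ always imply a polylogarithmic approximation for $MaxHom(\Gamma)$? By Theorem 8, the exponent on $d$-element domains would have to be at least $\lfloor(d-1)/3\rfloor$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

2. Can a conservative language have threshold $(\log n)^\beta$ for a non-integer $\beta$, or an unbounded threshold of the form $(\log n)^{o(1)}$?

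3. Can the logarithmic lower bound for $\Gamma_1$ be derived from $\mathrm P\ne\mathrm{NP}$ alone? For Set Cover, the lower bounds of [16, 5] also assumed that NP has no algorithms of certain quasi-polynomial running times, and this was later weakened to $\mathrm P\ne\mathrm{NP}$ [7].
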